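# Square-Root Regret in Adversarial Linear-Q MDPs without a Simulator via Policy Contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-Q Markov decision processes (MDPs), in which every policy has linear action values, are a standard model for reinforcement learning with adversarial losses. The known regret bounds for this model require a simulator. In this paper, we remove the simulator and obtain regret $\tilde O(\mathrm{poly}(d,H)\sqrt T)$, where $d$ is the feature dimension, $H$ the horizon, and $T$ the number of episodes. The dependence on $T$ is optimal up to logarithms, and there is none on the number of states or actions. The result holds under a weaker assumption than linear-Q: only differences between action values need to be linear. The only loss feedback needed is the total loss of each episode. We first identify policy values through contrasts with a reference policy. We then construct policy features whose bias is a product of two small estimation errors. The algorithm is not computationally efficient.

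## 1 Introduction

Linear function approximation is the basic tool for reinforcement learning in large state spaces. Much of its theory concerns *linear MDPs*, where both transitions and losses are linear in known features [Jin et al., 2020]. A strictly larger class, the *linear-Q MDPs*, asks only that the action-value function of each policy be linear. For a fixed loss function, Weisz et al. [2023] showed that this class can be learned from ordinary episodes with polynomially many samples.

In this work, we study linear-Q MDPs whose losses are chosen by an *adversary* and observed through bandit feedback. Luo et al. [2021] obtained regret $\tilde O(T^{2/3})$ for this problem, and Dai et al. [2023] improved it to $\tilde O(\sqrt T)$. Both rely on a *simulator*, which samples transitions from any chosen state at no cost in regret. The simulator has since been removed for linear MDPs, where $\tilde O(\sqrt T)$ is attainable [Liu et al., 2024]. For linear-Q MDPs without a simulator, it has to our knowledge remained open whether any regret bound is both sublinear in $T$ and polynomial in $d$ and $H$.

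The difficulty is that transitions need not be linear. The mean features of a policy can therefore be predicted only along certain directions, and the learner does not know which. It also cannot afford to measure each policy accurately by repetition, because the policy it needs keeps changing with the losses.

In this paper, we resolve the problem at the optimal rate in $T$. With episode losses scaled to $[0,1]$ and parameters of norm at most $B$, our learner satisfies

$$\mathrm{Reg}_T=\tilde O\big((d^{9/2}H^6+Bd^3H^3)\sqrt T\big).$$

It needs no simulator, exploratory policy, or coverage condition. Each action-value function may contain an arbitrary function of the state, and that function may change in every episode.

We first give identities that compare any policy with any reference policy. We then develop an interpolation estimator and a debiased feature estimator, and run exponential weights on the resulting features. Finally, we apply the result to linear-Q and linear MDPs. All proofs are in the Appendix.

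## 2 Notation and Background

We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=(x^\top Ax)^{1/2}$, and $A^+$ for the pseudoinverse. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

**Adversarial MDP.** The state space $\mathcal S$ is a disjoint union of finite layers $\mathcal S_1,\dots,\mathcal S_H$ of arbitrary size. The action set $\mathcal A$ is finite. The initial distribution and transition kernel are fixed and unknown. Before play, an adversary chooses losses $\ell_1,\dots,\ell_T:\mathcal S\times\mathcal A\to[0,1/H]$.

In episode $t$, the learner generates one trajectory $\tau_t=(s_1,a_1,\dots,s_H,a_H)$. It observes this trajectory and the total loss $Y_t=\sum_h\ell_t(s_h,a_h)\in[0,1]$. Let $Q_t^\pi$ and $J_t(\pi)$ be the action-value function and expected total loss of policy $\pi$ under $\ell_t$. The regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^TY_t-\min_\pi\sum_{t=1}^TJ_t(\pi).$$

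The minimum over all policies is attained by a deterministic Markov policy. Policies below are deterministic and Markov unless stated otherwise.

**Linear-Q MDP.** The learner knows features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, scaled so that $\|\phi(s,a)-\phi(s,a')\|\le1$. Let $\phi(s,\pi)$ be the mean feature of the action that $\pi$ takes at $s$. The MDP is linear-Q if, for all $t,\pi,h$,

$$Q_t^\pi(s,a)=\langle\phi(s,a),\theta^\pi_{t,h}\rangle\qquad\text{on }\mathcal S_h\times\mathcal A.\tag{1}$$

**Standard tools.** Besides the scalar and matrix Bernstein inequalities [Tropp, 2012], we use four results.

1. *Performance difference* [Kakade and Langford, 2002]. For any loss function, Markov policies $\rho,\pi$, and $s\in\mathcal S_k$, the state values satisfy
$$V^\rho(s)-V^\pi(s)=\mathbb E_\rho\Big[\sum_{h\ge k}\big(Q^\pi(s_h,a_h)-V^\pi(s_h)\big)\,\Big|\,s_k=s\Big].$$
2. *Optimal design* [Kiefer and Wolfowitz, 1960]. Every finite $X\subset\mathbb R^p$ carries a distribution whose second-moment matrix $U$ has range $\mathrm{span}(X)$ and satisfies $x^\top U^+x\le p$ on $X$. Hence $\langle x,v\rangle^2\le p\,v^\top Uv$ for all $x\in X$ and all $v$.
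3. *John's theorem* [John, 1948]. Every compact convex $C=-C\subset\mathbb R^d$ has a centered ellipsoid $E$ in its span with $E\subseteq C\subseteq\sqrt d\,E$.
4. *Self-normalized bound* [Abbasi-Yadkori et al., 2011]. Let $z_i$ be predictable vectors, let $e_i$ be conditionally centered and $R$-sub-Gaussian, and let $\Lambda=I+\sum_{i<t}z_iz_i^\top$. With probability at least $1-x$, we have $\|\sum_{i<t}z_ie_i\|^2_{\Lambda^{-1}}\le2R^2\log(\det(\Lambda)^{1/2}/x)$.

**Related work.** Table 1 lists the closest results.

| Work | Model | Simulator | Loss feedback | Rate in $T$ |
|---|---|---|---|---|
| Luo et al. [2021] | linear-Q | yes | each step | $T^{2/3}$ |
| Dai et al. [2023] | linear-Q | yes | each step | $T^{1/2}$ |
| Sherman et al. [2023] | linear MDP | no | each step | $T^{6/7}$ |
| Liu et al. [2024], efficient | linear MDP | no | each step | $T^{3/4}$ |
| Liu et al. [2024], inefficient | linear MDP | no | each step | $T^{1/2}$ |
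| This paper, inefficient | linear advantages | no | episode total | $T^{1/2}$ |

*Table 1: Regret under adversarial losses and bandit feedback.*

Under (1) with a fixed loss, Mhammedi [2025] gave an oracle-efficient learner, and Ke et al. [2026] gave an efficient one for deterministic transitions. Episode-total feedback has been studied in adversarial tabular MDPs [Cohen et al., 2021] and stochastic linear MDPs [Cassel et al., 2024].

Several ingredients of our proof come from earlier work:

- Lemma A.1 adapts the admissibility lemma of Weisz et al. [2023] to differences of action values. The idea that a failed linear prediction reveals a direction to ignore is also theirs.
- Our base policies play the role of a barycentric spanner [Awerbuch and Kleinberg, 2008].
- Sherman et al. [2024] used a reward-free warm-up of length about $\sqrt T$ in linear MDPs.
- Section 4.3 follows the exponential-weights scheme of Liu et al. [2024], which uses estimated policy features and bonuses.
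- Modeling only action contrasts goes back to structural nested mean models [Robins, 2004]. Making the bias a product of two errors is the principle of debiased estimation [Chernozhukov et al., 2018].

The new parts are the variance-sensitive interpolation of Section 4.1 and the features of Section 4.2.

## 3 Identification of Policy Values

We first state our assumption. We then describe the functions of a policy that can be recovered from data collected under other policies.

**Assumption 3.1 (Linear advantages).** There is a known $B\ge1$ with the following property. For every $t$, $\pi$ and $h$, some $\theta^\pi_{t,h}\in\mathbb R^d$ with $\|\theta^\pi_{t,h}\|\le B$ satisfies

$$Q_t^\pi(s,a)-Q_t^\pi(s,a')=\langle\phi(s,a)-\phi(s,a'),\theta^\pi_{t,h}\rangle\qquad\text{for all }s\in\mathcal S_h,\ a,a'\in\mathcal A.$$

Put $D=dH$ and $\theta_t^\pi=(\theta^\pi_{t,h})_{h\in[H]}\in\mathbb R^D$. Let $\Theta_h$ be the convex hull of the finitely many vectors $\pm\theta^\pi_{t,h}$, and let $\Theta=\Theta_1\times\dots\times\Theta_H$. The learner does not know $\Theta$.

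For $v\in\mathbb R^d$, define the *range* $R_v(s)=\max_{a,a'}\langle\phi(s,a)-\phi(s,a'),v\rangle$. If $v\in\Theta_h$, then $\|v\|\le B$ and $R_v\le1$ on $\mathcal S_h$. For $v\in\mathbb R^D$, define

$$\|v\|_*=\max_h\max_\rho\big(\mathbb E_\rho R_{v_h}(s_h)^2\big)^{1/2},\qquad\Theta(r)=\{v\in\Theta:\|v\|_*\le r\}.$$

Since $\|\cdot\|_*$ is a seminorm, $\Theta(r)$ is convex and symmetric. Also $\Theta(1)=\Theta$.

The *contrast* of a trajectory $\tau$ with a reference policy $\pi$ is the vector $g^\pi(\tau)\in\mathbb R^D$ with blocks

$$g_h^\pi(\tau)=\phi(s_h,a_h)-\phi(s_h,\pi).$$

A single trajectory gives its contrast with every $\pi$.

**Definition 1 (Probe).** A probe $\kappa$ is a randomized rule that chooses the first $h_\kappa$ actions of an episode and outputs a real weight $w$ determined by that time. A policy $\rho$ then finishes the episode. Write $\mathbb E^\kappa_\rho$ for the resulting expectation, and define

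$$K_t^\kappa(\rho)=\mathbb E^\kappa_\rho\Big[w\sum_h\ell_t(s_h,a_h)\Big],\qquad\Gamma^\kappa(\rho,\pi)=\mathbb E^\kappa_\rho\big[w\,g^\pi_{>h_\kappa}\big].$$

Here $g^\pi_{>h}$ is $g^\pi$ with its first $h$ blocks set to zero. The *trivial probe* has $h_\kappa=0$ and $w=1$, so that $K_t^\kappa=J_t$. We omit $\kappa$ when it is clear. Note that $\Gamma(\pi,\pi)=0$.

**Definition 2 (Regular function).** Fix a probe. A function $L$ of the policy is *$r$-regular* if $|L|\le2$ and, for every $\pi$, some $v\in\Theta(r)$ satisfies

$$L(\rho)=L(\pi)+\langle\Gamma(\rho,\pi),v\rangle\qquad\text{for all }\rho.\tag{2}$$

We call $v$ a *slope* of $L$ at $\pi$.

We obtain the following result.

**Theorem 3.1 (Identification by contrasts).** *Under Assumption 3.1, the following hold for any probe with $\mathbb E|w|\le2$.*

1. *$K_t$ is $1$-regular, with slope $\theta_t^\pi$ at $\pi$.*
2. *For any $\pi$, $v\in\Theta(r)$ and $|v_0|\le2$, the function $\rho\mapsto\big(v_0+\langle\Gamma(\rho,\pi),v\rangle\big)/(2H)$ is $r$-regular.*
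3. *Let $v\in\Theta_h$, and let $f:\mathcal S_h\to\mathbb R$ satisfy $|f|\le R_v$ and $\max_\rho\mathbb E_\rho f(s_h)^2\le r^2$. Then $\rho\mapsto\mathbb E_\rho f(s_h)/2$ is $r$-regular for the trivial probe.*

**Remark:** Suppose that weights $c_j$ sum to one and that $\sum_jc_j\Gamma(\rho_j,\pi)$ is orthogonal to $\Theta$. Part 1 then gives $K_t(\pi)=\sum_jc_jK_t(\rho_j)$ for every $t$ at once. Part 2 lets the learner discover vectors orthogonal to $\Theta$ without observing any loss.

Assumption 3.1 is weaker than (1). For example, add to $\ell_t$ an arbitrary function of the initial state, keeping the losses in range. This preserves Assumption 3.1 but in general destroys (1).

## 4 Estimation and Online Learning

In this section, we develop the learner in three stages. Set

$$\iota=\log(3dHBT),\qquad n=\lceil d^2H^4\sqrt T\rceil,\qquad\delta=\sqrt{C_0D\iota/n},\qquad\varepsilon=\frac{\delta^2}{3BH}.$$

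Here $C_0$, and $C_1,C_2$ below, are sufficiently large absolute constants, chosen in that order. We assume throughout that

$$\sqrt T\ge C_2\,(d^{9/2}H^6+Bd^3H^3)\,\iota^5.\tag{3}$$

If (3) fails, our final bound follows from $\mathrm{Reg}_T\le T$. Under (3), we have $\delta\le1$.

Take an $\varepsilon$-net of the ball of radius $2B$ in $\mathbb R^d$, of size at most $(1+4B/\varepsilon)^d$. Let $\Pi$ consist of the policies that play $\arg\min_a\langle\phi(s,a),u_h\rangle$ at layer $h$, with each $u_h$ in the net and ties broken in a fixed order. Then $\log|\Pi|\lesssim D\iota$. Fix any $\pi_0\in\Pi$.

### 4.1 Interpolation Estimator

Our first goal is to express each $\pi\in\Pi$ as a bounded combination of a few policies that have been run.

**Batches.** Fix a probe. A *batch* of $\rho$ consists of $n$ episodes of the probe followed by $\rho$. For each $\pi\in\Pi$, it gives the sample mean $\hat\Gamma(\pi)$ of $w\,g^\pi_{>h_\kappa}$ and the vector $\hat G(\pi)=(1,\hat\Gamma(\pi))\in\mathbb R^{1+D}$. Let $e_0=(1,0,\dots,0)$. For a possibly empty list of vectors, define the ellipsoid

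$$\mathcal E(x_1,\dots,x_m)=\Big\{\sum_jc_jx_j+\varepsilon y:\ \|c\|^2+\|y\|^2\le1\Big\}.$$

**Interpolation routine.** The routine keeps two lists, both initially empty. The first contains *base policies* $\rho_1,\dots,\rho_m$, with their batch vectors $\hat G_1(\cdot),\dots,\hat G_m(\cdot)$. The second contains *null vectors* $\Delta_1,\dots,\Delta_l$. Call $\pi$ *covered* if some $c\in\mathbb R^m$ with $\|c\|\le1$ satisfies

$$\sum_jc_j\hat G_j(\pi)-e_0\in\mathcal E(\Delta_1,\dots,\Delta_l).\tag{4}$$

While some $\pi\in\Pi$ is not covered, do the following.

1. Run a batch of $\pi$, and compute its vector $\hat G(\pi_0)$.
2. If $\hat G(\pi_0)\notin\mathcal E(\hat G_1(\pi_0),\dots,\hat G_m(\pi_0))$, add $\pi$ and this batch to the base list.
3. Otherwise, write $\hat G(\pi_0)=\sum_jc_j\hat G_j(\pi_0)+\varepsilon y$ with $\|c\|^2+\|y\|^2\le1$. Add $\Delta=\sum_jc_j\hat G_j(\pi)-e_0$ to the null list.

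On termination, let $z^\kappa(\pi)$ be a vector $c$ that witnesses (4), and write $\rho_j^\kappa$ for the base policies.

**Stage 1.** Run the routine with the trivial probe. Denote its output by $z(\pi)$ and $\rho_1,\dots,\rho_m$.

**Stage 2.** For each layer $h$, consider the following way to begin an episode.

1. Follow a uniformly chosen base policy from Stage 1 until $s_h$ is reached.
2. Draw a pair $(a,a')$ from an optimal design on the vectors $\phi(s_h,a)-\phi(s_h,a')$. Let $\chi$ be the vector drawn.
3. Draw a fair sign $\xi$. Play $a$ if $\xi=1$, and $a'$ otherwise.

Let $\Sigma_h=\mathbb E\chi\chi^\top$, and let $\hat\Sigma_h$ be its sample version from $n$ such episodes. Put $A_h=\Sigma_h+\delta^2I$ and $\hat A_h=\hat\Sigma_h+\delta^2I$. For $i\in[d]$, probe $(h,i)$ begins the episode as above and outputs

$$w=\xi\,(\hat A_h^{-1/2}\chi)_i.$$

Run the routine for each of these $D$ probes. Neither stage uses the observed losses.

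**Property of the interpolation estimator.** The interpolation error is proportional to the size of the slopes, measured in $\|\cdot\|_*$.

**Theorem 4.1 (Interpolation error).** *Every list has length at most a fixed number $M\lesssim D\iota$, so Stages 1 and 2 use $T_0\lesssim d^4H^6\iota\sqrt T$ episodes. Put $\alpha=9MH^2\delta$. Under Assumption 3.1, the following hold with probability at least $1-1/T$.*

1. *$A_h/2\preceq\hat A_h\preceq2A_h$ for every $h$. In particular, $\mathbb Ew^2\le2$ for every probe used.*
2. *For every probe $\kappa$ used, every $r$-regular $L$, and every $\pi\in\Pi$,*
$$\Big|L(\pi)-\sum_jz_j^\kappa(\pi)L(\rho_j^\kappa)\Big|\le\alpha r.\tag{5}$$
*Here $r\ge\delta$ is arbitrary for the trivial probe, and $r=1$ for the other probes.*

Taking $L=J_t$ gives a linear bandit with features $z(\pi)$ and misspecification of order $n^{-1/2}$. Balancing $n$ against $Tn^{-1/2}$ would give only $T^{2/3}$ regret, so we need better features.

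### 4.2 Debiased Feature Estimator

In each later episode $t>T_0$, the learner runs some $\pi_t\in\Pi$. We use these episodes to improve the features. Define

$$\Phi_\pi(\tau)=\Big(1,\ g^{\pi_0}(\tau),\ \big(g_h^\pi(\tau)\otimes z^{(h,i)}(\pi)\big)_{h\in[H],\,i\in[d]}\Big).$$

After padding with zeros, this vector has dimension $p=1+D+d^2HM$. We regress it on the Stage 1 coordinates of the policy that was run, and evaluate the fit at $\pi$:

$$\Lambda_t=I+\sum_{T_0<k<t}z(\pi_k)z(\pi_k)^\top,\qquad\hat x_t(\pi)=\sum_{T_0<k<t}\big(z(\pi)^\top\Lambda_t^{-1}z(\pi_k)\big)\,\Phi_\pi(\tau_k).$$

The associated error bound is

$$b_t(\pi)=\beta\big(\|z(\pi)\|_{\Lambda_t^{-1}}+T^{-1/2}\big),\qquad\beta=C_1\big(d^{5/2}H^{9/2}+BdH^{3/2}\big)\iota^{7/2}.$$

To see why these features help, note that Theorem 3.1 makes

$$J_t(\pi_0)+\langle g^{\pi_0},\theta_t^{\pi_0}\rangle-\langle g^\pi,\theta_t^\pi\rangle$$

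an unbiased estimate of $J_t(\pi)$ under *every* policy. Stage 2 approximates $\theta_t^\pi$, to order $\delta$, by a linear function of the vectors $z^{(h,i)}(\pi)$. If the approximation error lies in a multiple of $\Theta$, it causes a bias with slopes of order $\delta$. By (5), regression on $z$ then leaves an error of order $\delta^2\approx T^{-1/2}$.

Placing the error in a multiple of $\Theta$ requires a projection that the learner does not know. However, the same projection serves all policies. The tensor product in $\Phi_\pi$ absorbs it into the unknown loss parameter.

**Property of the debiased estimator.**

**Theorem 4.2 (Feature error).** *Under Assumption 3.1, condition on an outcome of Stages 1 and 2 for which the conclusions of Theorem 4.1 hold. There are vectors $\omega_t\in\mathbb R^p$ with the following property. For any adaptive choice of the policies $\pi_k\in\Pi$ and each $t>T_0$, with probability at least $1-T^{-2}$,*

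$$|\langle\hat x_t(\pi),\omega_t\rangle-J_t(\pi)|\le b_t(\pi)\qquad\text{for all }\pi\in\Pi.\tag{6}$$

*Moreover, we always have*

$$\sum_{t>T_0}b_t(\pi_t)^2\le\Psi:=2\beta^2\big(1+2M\log(1+T)\big).\tag{7}$$

### 4.3 Exponential-Weights Learner

Set $\eta=T^{-1/2}$, $\gamma=3\eta p$ and $\mu=\sqrt{\Psi/(pT)}$.

**Stage 3.** In each episode $t>T_0$, do the following.

1. Let $q_t(\pi)\propto\exp\big(-\eta\sum_{T_0<k<t}\hat L_k(\pi)\big)$ on $\Pi$.
2. Let $\tilde q_t=(1-\gamma)q_t+\gamma\nu_t$, where $\nu_t$ is an optimal design for $\{\hat x_t(\pi):\pi\in\Pi\}$.
3. Draw $\pi_t\sim\tilde q_t$, run it, and observe $\tau_t$ and $Y_t$.
4. With $U_t=\mathbb E_{\pi\sim\tilde q_t}\hat x_t(\pi)\hat x_t(\pi)^\top$ and $\lambda_t(\pi)=\hat x_t(\pi)^\top U_t^+\hat x_t(\pi)$, set
$$\hat L_t(\pi)=\hat x_t(\pi)^\top U_t^+\hat x_t(\pi_t)\,Y_t-\mu\lambda_t(\pi)-b_t(\pi).$$

**Property of the learner.** Our main result is the following.

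**Theorem 4.3 (Regret).** *Under Assumption 3.1, the learner consisting of Stages 1–3 satisfies*

$$\mathrm{Reg}_T\lesssim\big(d^{9/2}H^6+Bd^3H^3\big)\sqrt T\,\log^5(3dHBT).$$

## 5 Application to Linear-Q MDPs

In this section, we state the result in the normalization customary for linear-Q MDPs.

**Corollary 5.1.** *Suppose that (1) holds with per-step losses in $[0,1]$, $\|\phi\|\le1$ and $\|\theta^\pi_{t,h}\|\le2H\sqrt d$. Then regret $\tilde O(d^{9/2}H^7\sqrt T)$ is attainable without a simulator, from trajectories and episode-total losses alone.*

Indeed, dividing the losses by $H$ and the features by $2$ gives Assumption 3.1 with $B=4\sqrt d$. Multiplying the bound of Theorem 4.3 by $H$ proves the corollary.

Adversarial linear MDPs satisfy these conditions. For that class, the corollary extends the $\sqrt T$ rate of Liu et al. [2024] from per-step feedback to episode-total feedback.

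The exponent of $T$ cannot be improved. With $H=1$, one state and two actions, the model contains the adversarial two-armed bandit, whose minimax regret is $\Omega(\sqrt T)$ [Auer et al., 2002].

## 6 Conclusion

We showed that adversarial linear-Q MDPs admit $\tilde O(\sqrt T)$ regret without a simulator, with polynomial dependence on dimension and horizon. Linear differences of action values suffice, and so does observing one loss per episode.

The guarantee is in expectation and against an oblivious adversary. The learner enumerates an exponentially large policy class, and we have not optimized the powers of $d$ and $H$. We leave open whether the same rate is attainable in polynomial time under adversarial losses.

# Appendix

## A Proof of Theorem 3.1

An episode visits each state at most once. A randomized Markov policy is therefore a mixture of deterministic ones, obtained by drawing an action for every state in advance. Its action values are the corresponding average. Hence it also satisfies Assumption 3.1, with parameters in $\Theta$.

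**Lemma A.1.** *Let $v\in\Theta_h$, and let $f:\mathcal S_h\to\mathbb R$ satisfy $|f|\le R_v$ and $\max_\rho\mathbb E_\rho f(s_h)^2\le r^2$. Fix a policy $\pi$. For $k<h$ and $s\in\mathcal S_k$, let $q(s,a)$ be the mean of $f(s_h)$ when $a$ is played at $s$ and $\pi$ is followed afterwards. There is $u\in2\Theta(r)$, with $u_k=0$ for $k\ge h$, such that*

$$q(s,a)-q(s,a')=\langle\phi(s,a)-\phi(s,a'),u_k\rangle\qquad(k<h,\ s\in\mathcal S_k).\tag{8}$$

*Consequently, for every $\rho$ and $k\le h$,*

$$\mathbb E_\rho[f(s_h)\mid s_k]=\mathbb E_\pi[f(s_h)\mid s_k]+\mathbb E_\rho\Big[\sum_{j\ge k}\langle g_j^\pi,u_j\rangle\,\Big|\,s_k\Big].\tag{9}$$

*Proof.* Since $|f|\le R_v$, mixing the two actions that attain $R_v(s)$ gives randomized rules $\sigma,\sigma'$ on $\mathcal S_h$ with

$$f(s)=\langle\phi(s,\sigma)-\phi(s,\sigma'),v\rangle.$$

With these rules fixed, the right side is linear in $v$. To find $u\in2\Theta$ satisfying (8), it thus suffices to treat $v=\theta^{\pi'}_{t,h}$ for some $t$ and $\pi'$.

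Let $\pi^1$ follow $\pi$ before layer $h$, $\sigma$ at layer $h$, and $\pi'$ afterwards. Define $\pi^2$ in the same way with $\sigma'$. On $\mathcal S_h$, their state values under $\ell_t$ differ by $f$. The policies agree before layer $h$, so $Q_t^{\pi^1}-Q_t^{\pi^2}=q$ at every earlier layer. Thus $u_k=\theta^{\pi^1}_{t,k}-\theta^{\pi^2}_{t,k}\in2\Theta_k$ satisfies (8).

Return to the given $f$. By (8), $R_{u_k}(s)=q(s,a^+(s))-q(s,a^-(s))$, where $a^+$ maximizes $q$ and $a^-$ minimizes it. Apply Jensen's inequality to the policy that follows $\rho$, then $a^\pm$ at layer $k$, then $\pi$. It gives $\mathbb E_\rho\,q(s_k,a^\pm(s_k))^2\le r^2$. Hence $\|u\|_*\le2r$, so $u\in2\Theta(r)$.

Equation (9) is the performance difference identity for the loss $f$. ∎

*Proof of Theorem 3.1.* The bounds $|L|\le2$ follow from $\mathbb E|w|\le2$, $|f|\le1$, and $|\langle g^\pi_{>h_\kappa},v\rangle|\le H$ for $v\in\Theta$.

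If $h_\kappa=H$, then $\Gamma=0$ and the functions in parts 1 and 2 are constant. Otherwise, put $k=h_\kappa+1$. The joint law of $w$, the first $h_\kappa$ steps and $s_k$ does not depend on $\rho$. Given these variables, the episode continues from $s_k$ under $\rho$.

For part 1, apply the performance difference identity at $s_k$. Its $h$-th summand is $\langle g_h^\pi,\theta^\pi_{t,h}\rangle$. Multiply by $w$ and take expectations.

For part 2, fix a second reference policy $\pi'$, and let $f_h(s)=\langle\phi(s,\pi')-\phi(s,\pi),v_h\rangle$. Then $|f_h|\le R_{v_h}$ and

$$\langle g_h^\pi,v_h\rangle=\langle g_h^{\pi'},v_h\rangle+f_h(s_h).$$

Let $u^{(h)}\in2\Theta(r)$ be given by Lemma A.1 for $f_h$ and $\pi'$. Since $u^{(1)}=0$, the vector $u=v+\sum_hu^{(h)}$ belongs to $2H\Theta(r)$. Sum (9) over $h\ge k$, multiply by $w$, and take expectations. This shows that

$$\langle\Gamma(\rho,\pi),v\rangle-\langle\Gamma(\rho,\pi'),u\rangle$$

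does not depend on $\rho$. At $\rho=\pi'$ it equals $\langle\Gamma(\pi',\pi),v\rangle$. Thus $u/(2H)$ is a slope at $\pi'$.

Part 3 is (9) with $k=1$, averaged over $s_1$. ∎

We also record the approximation property of $\Pi$.

**Lemma A.2.** *Suppose that a real-valued loss function has optimal action values whose differences are linear at each layer $h$, with parameter $u_h$ of norm at most $2B$. Then some policy in $\Pi$ is $\delta^2$-optimal for this loss.*

*Proof.* Choose net points $u_h'$ within $\varepsilon$ of $u_h$, and let $\pi\in\Pi$ be the corresponding policy. If $a^*$ is optimal at $s\in\mathcal S_h$, then

$$Q^*(s,\pi(s))-Q^*(s,a^*)\le\langle\phi(s,\pi)-\phi(s,a^*),u_h-u_h'\rangle\le\varepsilon.$$

By performance difference, the total excess loss is at most $H\varepsilon\le\delta^2$. ∎

## B Properties of the Interpolation Estimator

**Lemma B.1.** *Both lists in the routine have length $O(D\iota)$.*

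*Proof.* We have

$$\mathcal E(x_1,\dots,x_m)=\Big\{x:\ x^\top\Big(\varepsilon^2I+\sum_jx_jx_j^\top\Big)^{-1}x\le1\Big\}.$$

Appending a vector outside this ellipsoid at least doubles $\det(I+\varepsilon^{-2}\sum_jx_jx_j^\top)$.

Each new base vector $\hat G_j(\pi_0)$ lies outside the current base ellipsoid, by step 2. Each new null vector lies outside the current null ellipsoid, since otherwise its coefficients $c$ would show that $\pi$ was covered. A list of $k$ such vectors with norm at most $R$ therefore satisfies

$$2^k\le(1+kR^2/\varepsilon^2)^{D+1}.$$

This gives $k\lesssim D\log(2+DR/\varepsilon)$. Every probe has $|w|\le1/\delta$. So we can take $R=1+\sqrt H/\delta$ for the base list, and then $R=1+\sqrt m(1+\sqrt H/\delta)$ for the null list. Finally, $\log(1/\varepsilon)\lesssim\iota$. ∎

Each batch extends one list, so $T_0\le(2M(D+1)+H)n\lesssim d^4H^6\iota\sqrt T$. By (3), this is at most $T$.

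**Lemma B.2.** *With probability at least $1-1/T$, part 1 of Theorem 4.1 holds, and every batch satisfies*

$$|\langle\hat\Gamma(\pi)-\Gamma(\rho,\pi),v\rangle|\le H\delta r\qquad\text{for all }\pi\in\Pi,\ v\in\Theta(r).\tag{10}$$

*Here $\rho$ is the policy run in the batch, and $r$ ranges over the values allowed in Theorem 4.1.*

*Proof.* Condition on Stage 1. The matrices $A_h^{-1/2}\chi\chi^\top A_h^{-1/2}$ have norm at most $\delta^{-2}$ and mean at most $I$. By matrix Bernstein, their average is within $1/2$ of its mean, except with probability $2d\exp(-n\delta^2/10)$. For large $C_0$, this gives $A_h/2\preceq\hat A_h\preceq2A_h$ for all $h$ with probability at least $1-1/(2T)$. On this event, $\mathbb Ew^2\le\|\hat A_h^{-1/2}\Sigma_h\hat A_h^{-1/2}\|\le2$.

Take a $\delta^2/8$-net inside each $\Theta_h$, and let $v'$ range over the product of these nets. Given the past, a batch is an i.i.d. sample. The variable $X=w\langle g^\pi_{>h_\kappa},v'\rangle$ satisfies the following bounds.

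- For the trivial probe, $|X|\le H$ and $\mathbb EX^2\le H^2\|v'\|_*^2$.
- For probe $(h,i)$, $|X|\le H/\delta$ and $\mathbb EX^2\le2H^2$, provided $\hat A_h\succeq A_h/2$. This event is determined before the batch.

There are $\exp(O(D\iota))$ triples consisting of a batch, a policy $\pi$ and a net point $v'$. Since $n\delta^2=C_0D\iota$, Bernstein's inequality and a union bound apply for large $C_0$. Except with probability $1/(2T)$, the sample means deviate by at most $H\delta(\|v'\|_*+\delta)/4$ in the first case and $H\delta/2$ in the second.

Now let $v\in\Theta(r)$, and let $v'$ be its nearest net point. Then $\|v'\|_*\le r+\delta^2/8$. Replacing $v'$ by $v$ changes the deviation by at most $H\delta^2\sup|w|/4$. In both cases, the total is at most $H\delta r$. ∎

*Proof of Theorem 4.1.* It remains to prove (5) on the event of Lemma B.2. Fix a probe and an allowed $r$, and omit $\kappa$.

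We use three observations. First, $\|c\|\le1$ implies $\|c\|_1\le\sqrt M$. Second, for $|v_0|\le2$ and $v\in\Theta$,

$$\varepsilon\|(v_0,v)\|\le\varepsilon(2+B\sqrt H)\le\delta^2\le\delta r.\tag{11}$$

Third, let $L$ be $r$-regular with slope $v$ at $\pi$. By (2) and (10), any batch of a policy $\rho$ satisfies

$$\big|\langle\hat G(\pi),(L(\pi),v)\rangle-L(\rho)\big|\le H\delta r.\tag{12}$$

**Policies that create null vectors.** Suppose that step 3 is executed for a policy $\pi'$, so that $\hat G(\pi_0)=\sum_jc_j\hat G_j(\pi_0)+\varepsilon y$. Let $L$ be any $r$-regular function, with slope $v$ at $\pi_0$. Take the inner product of this equation with $(L(\pi_0),v)$. By (11) and (12),

$$\Big|\sum_jc_jL(\rho_j)-L(\pi')\Big|\le3\sqrt M\,H\delta r.\tag{13}$$

**Null vectors.** Let $\Delta=\sum_jc_j\hat G_j(\pi')-e_0$ be the vector created at that step. For $|v_0|\le2$ and $v\in\Theta(r)$, define

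$$L'(\rho)=\frac{v_0+\langle\Gamma(\rho,\pi'),v\rangle}{2H}.$$

This function is $r$-regular by Theorem 3.1(2), and $2HL'(\pi')=v_0$. By (10), and by (13) applied to $L'$,

$$|\langle\Delta,(v_0,v)\rangle|\le2H\Big|\sum_jc_jL'(\rho_j)-L'(\pi')\Big|+\sqrt M\,H\delta r\le7\sqrt M\,H^2\delta r.\tag{14}$$

**All policies.** At termination, every $\pi\in\Pi$ satisfies

$$\sum_jz_j(\pi)\hat G_j(\pi)-e_0=\sum_ic_i'\Delta_i+\varepsilon y$$

with $\|c'\|,\|y\|\le1$. Let $L$ be $r$-regular with slope $v$ at $\pi$, and take the inner product with $(L(\pi),v)$. By (11), (12) and (14),

$$\Big|\sum_jz_j(\pi)L(\rho_j)-L(\pi)\Big|\le\sqrt M\,H\delta r+7MH^2\delta r+\delta r\le\alpha r.\qquad∎$$

##  C Properties of the Debiased Feature Estimator

Throughout this section, we condition on an outcome of Stages 1 and 2 that satisfies Theorem 4.1. We first show that $\Sigma_h$ controls second moments under every policy, for directions in $\Theta_h$.

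**Lemma C.1.** *For every $v\in\Theta_h$,*

$$\max_\rho\mathbb E_\rho R_v(s_h)^2\le2Md\,v^\top\Sigma_hv+10\alpha^2.$$

*Proof.* Put $f=R_v^2$ and $F=\max_\rho\mathbb E_\rho f(s_h)$. Since $R_v\le1$, we have $0\le f\le R_v$ and $\mathbb E_\rho f^2\le F$.

Apply Lemma A.1 to a policy that is optimal at every state for the loss $-f$. It shows that this loss satisfies the hypothesis of Lemma A.2. Hence some $\pi\in\Pi$ has $\mathbb E_\pi f\ge F-\delta^2$.

By Theorem 3.1(3), $\rho\mapsto\mathbb E_\rho f/2$ is $(\sqrt F+\delta)$-regular. Using (5), $|z_j|\le1$ and $f\ge0$, we get

$$F-\delta^2\le\sum_j\mathbb E_{\rho_j}f+2\alpha(\sqrt F+\delta).$$

The optimal design in Stage 2 gives $\sum_j\mathbb E_{\rho_j}f\le Md\,v^\top\Sigma_hv$. The claim follows from $2\alpha\sqrt F\le F/2+2\alpha^2$ and $\delta\le\alpha$. ∎

Put $\zeta=3\sqrt d\,\alpha+B\delta$ and $r_0=2\sqrt M\,\zeta$. Note that $r_0\ge\delta$.

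**Lemma C.2.** *There are matrices $\Omega_{t,h,i}$, not depending on $\pi$, such that the vectors*

$$\bar\theta^\pi_{t,h}=\sum_{i=1}^d\Omega_{t,h,i}\,z^{(h,i)}(\pi)$$

*satisfy $\bar\theta_t^\pi-\theta_t^\pi\in2\sqrt d\,\Theta(r_0)$ for all $t$ and $\pi\in\Pi$.*

*Proof.* Fix $t,h,\pi$, and write $\theta=\theta^\pi_{t,h}$.

**A linear approximation.** Under probe $(h,i)$, condition on the history up to $s_h$ and on the pair $(a,a')$. The mean of $\xi$ times the total loss is

$$\tfrac12\big(Q_t^\pi(s_h,a)-Q_t^\pi(s_h,a')\big)=\tfrac12\langle\chi,\theta\rangle.$$

Therefore the vector $k=(K_t^{(h,i)}(\pi))_{i\in[d]}$ equals $\frac12\hat A_h^{-1/2}\Sigma_h\theta$. Define

$$\tilde k_i=\sum_jz_j^{(h,i)}(\pi)\,K_t^{(h,i)}\big(\rho_j^{(h,i)}\big),\qquad\tilde\theta=2A_h^{-1}\hat A_h^{1/2}\tilde k.$$

Theorem 3.1(1) and (5) give $\|\tilde k-k\|\le\sqrt d\,\alpha$. Also,

$$\tilde\theta-\theta=2A_h^{-1}\hat A_h^{1/2}(\tilde k-k)-\delta^2A_h^{-1}\theta.$$

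Since $\hat A_h\preceq2A_h$ and $A_h\succeq\delta^2I$, we obtain

$$\|\tilde\theta-\theta\|_{A_h}\le2\sqrt{2d}\,\alpha+B\delta\le\zeta.$$

**A common projection.** Give $\mathbb R^d$ the inner product defined by $A_h$. By John's theorem, there is a centered ellipsoid $E$ with $E\subseteq\Theta_h\subseteq\sqrt d\,E$. Take its principal axes in this inner product. Let $O_h$ be the orthogonal projection onto the axes of semi-length at least $\zeta/\sqrt d$. This map does not depend on $t$ or $\pi$.

Set $\bar\theta=O_h\tilde\theta$, so that

$$\bar\theta-\theta=O_h(\tilde\theta-\theta)-(I-O_h)\theta.$$

The first term has $A_h$-norm at most $\zeta$ and lies in the span of the long axes, so it belongs to $\sqrt d\,E$. The second term is the short-axis part of $\theta\in\sqrt d\,E$. It therefore belongs to $\sqrt d\,E$ and has $A_h$-norm at most $\zeta$.

Hence $v=(\bar\theta-\theta)/(2\sqrt d)$ belongs to $\Theta_h$ and satisfies $v^\top\Sigma_hv\le\zeta^2/d$. Lemma C.1 gives

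$$\max_\rho\mathbb E_\rho R_v(s_h)^2\le2M\zeta^2+10\alpha^2\le r_0^2.$$

This holds at every layer. Finally, $\bar\theta=2O_hA_h^{-1}\hat A_h^{1/2}\tilde k$ is linear in the vectors $z^{(h,i)}(\pi)$, with coefficients that do not depend on $\pi$. ∎

*Proof of Theorem 4.2.* Define

$$W_{t,\pi}(\tau)=J_t(\pi_0)+\langle g^{\pi_0}(\tau),\theta_t^{\pi_0}\rangle-\langle g^\pi(\tau),\bar\theta_t^\pi\rangle.$$

By Lemma C.2, $W_{t,\pi}(\tau)=\langle\Phi_\pi(\tau),\omega_t\rangle$, where $\omega_t$ lists $J_t(\pi_0)$, $\theta_t^{\pi_0}$ and the entries of the matrices $-\Omega_{t,h,i}$. In particular, $\omega_t$ does not depend on $\pi$. Also,

$$|W_{t,\pi}|\le1+H+H(1+2\sqrt d)\le5H\sqrt d.$$

Fix $t$ and $\pi$, and let $F(\rho)=\mathbb E_\rho W_{t,\pi}$. Apply Theorem 3.1(1) for the trivial probe, once with reference $\pi_0$ and once with reference $\pi$. This gives

$$F(\rho)=J_t(\pi)-\langle\Gamma(\rho,\pi),\bar\theta_t^\pi-\theta_t^\pi\rangle,\qquad F(\pi)=J_t(\pi).$$

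By Lemma C.2 and Theorem 3.1(2), the function $F/(4H\sqrt d)$ is $r_0$-regular. Put $y=(F(\rho_j))_j$, so that $\|y\|\le5H\sqrt{dM}$. Then (5) yields

$$|F(\rho)-\langle z(\rho),y\rangle|\le\varepsilon_2:=4H\sqrt d\,\alpha r_0\qquad\text{for all }\rho\in\Pi.\tag{15}$$

This is the second-order error. Substituting $M\lesssim dH\iota$ and $\delta^2\lesssim\iota/(dH^3\sqrt T)$ gives

$$\varepsilon_2\lesssim H^3d^{1/2}M^{3/2}\big(d^{1/2}MH^2+B\big)\delta^2\lesssim\frac{(d^{5/2}H^{9/2}+BdH^{3/2})\,\iota^{7/2}}{\sqrt T}.\tag{16}$$

Write $z_k=z(\pi_k)$ and

$$W_{t,\pi}(\tau_k)=\langle z_k,y\rangle+m_k+e_k,\qquad e_k=W_{t,\pi}(\tau_k)-F(\pi_k).$$

By (15), $|m_k|\le\varepsilon_2$. The function $W_{t,\pi}$ is fixed once Stages 1 and 2 are over. So, given the past and $\pi_k$, the variable $e_k$ is centered and $5H\sqrt d$-sub-Gaussian. By the definition of $\hat x_t$,

$$\langle\hat x_t(\pi),\omega_t\rangle-\langle z(\pi),y\rangle=z(\pi)^\top\Lambda_t^{-1}\Big(-y+\sum_kz_km_k+\sum_kz_ke_k\Big).$$

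We bound the three vectors in the $\Lambda_t^{-1}$-norm.

- The first has norm at most $\|y\|\le5H\sqrt{dM}$.
- The second has norm at most $\varepsilon_2\sqrt T$, because $Z^\top(I+ZZ^\top)^{-1}Z\preceq I$ for every matrix $Z$.
- For the third, apply the self-normalized bound with failure probability $1/(T^2|\Pi|)$, and use $\det\Lambda_t\le(1+T)^M$. Its norm is $\lesssim dH^{3/2}\iota$.

Combine these bounds with (15) at $\rho=\pi$ and with (16). A union bound over $\Pi$ proves (6) for large $C_1$.

Finally, $\|z_t\|\le1$ and $\Lambda_t\succeq I$. Using $x\le2\log(1+x)$ on $[0,1]$, we get

$$\sum_{t>T_0}\|z_t\|^2_{\Lambda_t^{-1}}\le2\log\det\Lambda_{T+1}\le2M\log(1+T).$$

This proves (7). ∎

## D Regret of the Exponential-Weights Learner

*Proof of Theorem 4.3.* The average loss $T^{-1}\sum_t\ell_t$ has linear advantages with parameters of norm at most $B$. By Lemma A.2, there is a nonrandom $\pi^\circ\in\Pi$ whose cumulative loss is within $T\delta^2\lesssim\iota\sqrt T$ of the minimum.

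Stages 1 and 2 cost at most $T_0$, and failure of the event in Theorem 4.1 costs at most $1$ in expectation. It remains to bound the regret of Stage 3 against $\pi^\circ$, conditionally on a successful outcome of the first two stages. All sums below run over $T_0<t\le T$.

Let $\mathbb E_t$ denote expectation given the history before episode $t$. Define

$$\hat J_t(\pi)=\hat x_t(\pi)^\top U_t^+\hat x_t(\pi_t)Y_t,\qquad\bar b_t^2=\langle\tilde q_t,b_t^2\rangle.$$

By (7), $\mathbb E\sum_t\bar b_t^2\le\Psi$. Condition (3) ensures that $\gamma\le1/2$, $\mu\le1$ and $\eta b_t\le2\eta\beta\le1/3$. Thus $q_t\le2\tilde q_t$. Together with the optimal design, this gives

$$\lambda_t(\pi)\le\frac p\gamma=\frac1{3\eta},\qquad|\hat J_t(\pi)|\le\frac1{3\eta},\qquad\langle q_t,\lambda_t\rangle\le2p.\tag{17}$$

**Regret for the estimated losses.** These bounds imply $|\eta\hat L_t|\le1$. Apply $e^{-x}\le1-x+x^2$ to the logarithm of the total exponential weight. This gives

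$$\sum_t\big(\langle q_t,\hat L_t\rangle-\hat L_t(\pi^\circ)\big)\le\frac{\log|\Pi|}\eta+\eta\sum_t\langle q_t,\hat L_t^2\rangle.\tag{18}$$

Since $Y_t\in[0,1]$, we have $\mathbb E_t\hat J_t(\pi)^2\le\lambda_t(\pi)$. By (17),

$$\eta\,\mathbb E_t\langle q_t,\hat L_t^2\rangle\le3\eta\langle q_t,\lambda_t+\mu^2\lambda_t^2+b_t^2\rangle\le6\eta p+2\mu^2p+6\eta\bar b_t^2.\tag{19}$$

**Bias.** The event (6) is determined before episode $t$. On this event, write

$$J_t(\pi)=\langle\hat x_t(\pi),\omega_t\rangle+a_t(\pi),\qquad|a_t(\pi)|\le b_t(\pi).$$

Every $\hat x_t(\pi)$ lies in the range of $U_t$, so

$$\mathbb E_t\hat J_t(\pi)-J_t(\pi)=-a_t(\pi)+\mathbb E_t\big[\hat x_t(\pi)^\top U_t^+\hat x_t(\pi_t)\,a_t(\pi_t)\big].$$

By Cauchy–Schwarz,

$$|\mathbb E_t\hat J_t(\pi)-J_t(\pi)|\le b_t(\pi)+\bar b_t\sqrt{\lambda_t(\pi)}\le b_t(\pi)+\mu\lambda_t(\pi)+\frac{\bar b_t^2}{4\mu}.$$

At $\pi^\circ$, the first two terms are cancelled by the bonuses in $\hat L_t$. Under $q_t$, their mean is at most $2\bar b_t+2\mu p$. Using also $\mathbb E_tY_t\le\langle q_t,J_t\rangle+\gamma$, we obtain

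$$\mathbb E_tY_t-J_t(\pi^\circ)\le\mathbb E_t\big[\langle q_t,\hat L_t\rangle-\hat L_t(\pi^\circ)\big]+\gamma+4\mu p+4\bar b_t+\frac{\bar b_t^2}{2\mu}.\tag{20}$$

If (6) fails, (17) still gives $|\mathbb E_t\hat J_t(\pi)-J_t(\pi)|\le\sqrt T$. So (20) holds with an extra $2\sqrt T$. Each failure has probability at most $T^{-2}$, and these terms contribute at most $2$ in total.

**Summation.** Sum (20), take expectations, and use (18), (19) and $\mathbb E\sum_t\bar b_t\le\sqrt{T\Psi}$. Since $\eta,\mu\le1$, the regret of Stage 3 is at most an absolute constant times

$$\frac{\log|\Pi|}\eta+\eta pT+\mu pT+\sqrt{T\Psi}+\frac\Psi\mu\ \lesssim\ (\log|\Pi|+p)\sqrt T+\sqrt{pT\Psi}.$$

Now $\log|\Pi|\lesssim dH\iota$, $p\lesssim d^3H^2\iota$ and $\Psi\lesssim\beta^2dH\iota^2$. Hence

$$\sqrt{pT\Psi}\lesssim\beta\,d^2H^{3/2}\iota^{3/2}\sqrt T\lesssim\big(d^{9/2}H^6+Bd^3H^3\big)\iota^5\sqrt T.$$

This expression also dominates $(\log|\Pi|+p)\sqrt T$, the length $T_0$, and the approximation cost $T\delta^2$. ∎
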